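\documentclass[sigconf,nonacm]{acmart}

\setcopyright{none}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\xhat}{\hat{x}}
\newcommand{\zenc}{z_{\mathrm{enc}}}
\newcommand{\errbox}{\mathcal{E}}
\newcommand{\reg}{\mathcal{Z}}
\newcommand{\refbox}{\mathcal{B}}
\newcommand{\abar}{\bar{\alpha}}
\newcommand{\dhat}{\hat{d}}
\newcommand{\ghat}{\hat{g}}
\newcommand{\rg}{r_{\mathrm{g}}}
\newcommand{\rnew}{r^{\circ}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\sigfl}{\sigma_{\mathrm{fl}}}
\newcommand{\etaref}{\eta_{\mathrm{ref}}}
\newcommand{\etacyc}{\eta_{\mathrm{cyc}}}
\newcommand{\etag}{\eta_{\mathrm{g}}}
\newcommand{\etapos}{\eta_{\mathrm{pos}}}

\AtBeginDocument{\theoremstyle{acmdefinition}\newtheorem{assumption}[theorem]{Assumption}\newtheorem{remark}[theorem]{Remark}}

\begin{document}

\title{A Short Proof of the Deviation Bound for Encrypted Nonlinear Multi-Agent Coordination}
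\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A cloud that steers a fleet on CKKS ciphertexts perturbs the loop in three ways: its arithmetic is approximate, its stored estimate has to be refreshed, and the commands it releases are flooded with Gaussian noise. Damera, Charitidou, Zoulkarni and Baras proved that over a finite mission the encrypted loop nevertheless keeps within an explicit radius of the exact one, with an explicit probability. Their hypotheses are bounds on the effects of the arithmetic and of a refresh, and a certificate that the exact loop contracts over $\ell$ cycles on a region with room for the deviation. We give a shorter proof under these hypotheses. The original proof cuts the mission into blocks and nests an induction within a block inside an induction over blocks. We weight each past error by its age, sum two series, and run one induction on one inequality. The resulting radius equals the original for $\ell = 1$ and has smaller coefficients for $\ell \ge 2$, and refreshes no longer have to be $\ell$ cycles apart.
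\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}
\label{sec:introduction}

Several agents hand their coordination to a server and keep their data secret from it. They upload measurements encrypted under the CKKS scheme~\cite{ckks}, the server maintains an encrypted estimate of their states, and they decrypt the commands that come back. The loop this produces is close to the one that was designed, but differs from it. Each cycle adds an arithmetic error. Every $T$ cycles a refresh of the estimate adds another. Each decryption adds Gaussian noise, called flooding, to protect the key.

Damera, Charitidou, Zoulkarni and Baras~\cite{damera} bound the combined effect for agents with polynomial dynamics. Their main result, Theorem~5.5, assumes that the exact loop contracts by a factor $\gamma$ over $\ell$ cycles and expands by at most $c$ over one. It confines the encrypted loop to a tube around the exact trajectory, and their rule for choosing the cryptographic parameters rests on it.

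Their proof follows the shape of this hypothesis and advances $\ell$ cycles at a time. It therefore needs one radius at the ends of blocks and another between them, an induction for each, and an account of which blocks contain a refresh. The blocks can be avoided by counting backwards from the cycle at which the bound is wanted. An error made $j$ cycles earlier has been amplified by at most $\gamma^{\lfloor j/\ell \rfloor} c^{\,j \bmod \ell}$, wherever in the mission it occurred. The radius is a sum of these weights, and it can be computed before any induction begins.

This paper makes two contributions.
\begin{enumerate}
\item A proof of the deviation bound by a single induction on the inequality $\norm{d(k)}_P \le \dhat$ (Section~\ref{sec:guarantee} and Appendix~\ref{app:proofs}). It starts from the error bounds and the contraction certificate assumed in~\cite{damera}, uses none of the lemmas proved there, and gives every conclusion of Theorem~5.5 with the same probability.
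\item A sharper radius from the same argument, valid without the restriction $T \ge \ell$. When $\ell$ divides $T$, its coefficients are the best possible for the underlying linear recursion (Section~\ref{sec:evaluation}).
\end{enumerate}

One constant needs a word of explanation. The theorem involves a bound $\beta'$ on the displacement of the next state by a refresh, and we use $\beta'$ in that sense, as the original proof does. The closed formula offered for it in~\cite[Lemma~C.3]{damera} is derived to first order and is not always such a bound. Appendix~\ref{app:constants} gives an exact version, which changes its value in the satellite mission of~\cite{damera} by less than one part in $10^7$.

\section{Related Work}
\label{sec:related}

\paragraph{Error bounds in encrypted control.} Kim et al.~\cite{kim} use closed-loop stability to limit the effect of encryption errors on a linear dynamic controller. Schlor and Allg\"ower~\cite{schlor} treat the error of the refresh, or bootstrapping~\cite{boot}, as an uncertainty in a robust stability test and lift the system to reduce conservatism. Jung et al.~\cite{jung} evaluate nonlinear controllers under CKKS, taking robustness of the closed loop as an assumption. Flooding~\cite{flood} answers the attack of Li and Micciancio~\cite{attack}. The model and the theorem studied here are due to Damera et al.~\cite{damera}, and theirs is the only earlier proof of that theorem known to us.

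\paragraph{Perturbed recursions.} Our tool is variation of constants, the classical route to stability by linear approximation, a subject that for difference equations goes back to Perron~\cite{perron}; see also LaSalle~\cite{lasalle}. Bounding a long matrix product by grouping its factors is equally standard. Geiselhart and Wirth~\cite{geiselhart} derive input-to-state stability from a decrease over finitely many steps. We claim no novelty for these tools, only for using them to remove the blocks from the proof in~\cite{damera} and to improve its constants.

\paragraph{Tubes under Gaussian noise.} Berglund and Gentz~\cite[Theorem~2.3]{berglund} confine the paths of a nonlinear stochastic equation by first confining those of its linearization and then arguing path by path. Liu et al.~\cite{liu} construct probabilistic tubes around the deterministic trajectories of nonlinear systems. For the encrypted loop, the separation of the deviation into a Gaussian response and a remainder is from~\cite{damera}, as are the expansion of one cycle and the list of failure events. We keep all three.

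\section{Setting}
\label{sec:setting}

\subsection{Agents and the exact loop}

We use the model of~\cite{damera} and most of its notation. There are $M$ agents, and agent $i$ has a state $x_i \in \R^n$ that includes a position in $\R^3$, a command $u_i \in \R^m$ and a reference $r_i$. The mission consists of the cycles $k = 0, \dots, K-1$. With $\Phi_h$ one integrator step of a polynomial field, the plant and the coordinator's estimate $\xhat_i$ follow
\begin{align*}
x_i(k+1) &= \Phi_h(x_i(k), u_i(k)) + w_i(k), \\
\xhat_i(k+1) &= W\,\Phi_h(\xhat_i(k), u_i(k)) + K_e\,y_i(k+1).
\end{align*}
Here $y_i = Cx_i + v_i$ is the measurement, $K_e$ is a fixed gain, $W = I - K_e C$, and the disturbance $w_i$ and the noise $v_i$ are bounded. The commands are polynomials in the estimates, coupled over a graph.

The joint state is $z = (x - r, \xhat - r) \in \R^{2Mn}$. One cycle in exact arithmetic, with $\nu \in \R^{Mm}$ added to the commands in both equations, sends $z$ to $G_k(z, \nu)$. We abbreviate $G_k(z, 0)$ to $G_k(z)$, and denote the derivatives in $z$ and $\nu$ at $(z, 0)$ by $J_k(z)$ and $B_k(z)$. The exact loop is $z(k+1) = G_k(z(k))$, and along it we put $J_k = J_k(z(k))$ and $B_k = B_k(z(k))$. The region of operation is $\reg = \errbox \times \errbox$ for a compact box $\errbox \subset \R^{Mn}$.

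\subsection{The encrypted loop}

The encrypted loop has the same disturbances and noise, and starts at $\zenc(0) = z(0) \in \reg$. Put $\chi_k = 1$ if the estimate is refreshed after the commands of cycle $k$ are released, and $\chi_k = 0$ otherwise. Refreshes are at least $T \ge 1$ cycles apart, so their number $R$ is at most $\lceil K/T \rceil$. One cycle is
\begin{equation}
\zenc(k+1) = G_k\bigl(\zenc(k), \zeta(k)\bigr) + \alpha(k) + b(k),
\label{eq:cycle}
\end{equation}
where $\zeta(k)$ is the flooding, $\alpha(k)$ the arithmetic error and $b(k)$ the displacement due to the refresh. A refresh adds an error $\epsilon(k)$ to the stored estimate, with $\epsilon(k) = 0$ when $\chi_k = 0$. The commands have already left, so $b(k)$ is zero in the plant rows. In the estimate rows of agent $i$ it is
\begin{equation}
W\bigl[\Phi_h(\xhat_i + \epsilon_i, u_i) - \Phi_h(\xhat_i, u_i)\bigr],
\label{eq:b}
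\end{equation}
evaluated at the encrypted loop's estimate and flooded command.

\paragraph{The problem.} Bound the deviation $d(k) = \zenc(k) - z(k)$ for all $k \le K$ on one event of known probability. Bound also each $C_i d(k)$, where $C_i$ extracts the position of agent $i$ from the plant rows.

\section{Closed-Loop Guarantee}
\label{sec:guarantee}

Fix a norm $\norm{\cdot}_P$ on the joint state, and use the same symbol for the induced matrix norm. Unmarked norms are Euclidean. Let $\kappa_P$ satisfy $\norm{C_i z} \le \kappa_P \norm{z}_P$ for all $i$ and $z$.

\subsection{Assumptions}

The following are the parts of Assumptions~5.2 and~5.3 of~\cite{damera} that we need. That paper also evaluates their constants for one library and one fleet. The constants are inputs to the theorem, there and here.

\begin{assumption}[Encryption errors]
\label{ass:errors}
The vectors $\zeta(k)$ have the law $\mathcal{N}(0, \sigfl^2 I)$ and are independent of one another and of the exact loop, that is, of $z(0)$, $w$ and $v$. There is an event $\Omega_0$ of probability at least $1 - \eta_0$ on which $\norm{\zeta(k)}_\infty \le \bar{\nu}$ for all $k < K$, and there is a compact box $\refbox$ centred at zero, with the following property. Conditionally on any past for which $\zenc(k) \in \reg$,
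\begin{enumerate}
\item[(i)] $\Omega_0 \cap \{\norm{\alpha(k)}_P > \abar\}$ has probability at most $\etacyc$;
\item[(ii)] $\Omega_0 \cap \{\epsilon(k) \notin \refbox\}$ has probability at most $\chi_k\,\etaref$.
\end{enumerate}
\end{assumption}

In~\cite{damera}, $\Omega_0$ is the intersection of the key, coefficient, fiber and command-box events, so $\eta_0 = \eta_{\mathrm{key}} + \eta_{\mathrm{coef}} + \eta_v + \eta_\zeta$ and $\bar{\nu} = z_\zeta \sigfl$. The box $\refbox$ has half-width $\beta$ in encoded units. We let $\beta'$ be any upper bound on $\norm{b(k)}_P$ over all $k < K$, $\zenc(k) \in \reg$, $\norm{\zeta(k)}_\infty \le \bar{\nu}$ and $\epsilon(k) \in \refbox$. One exists by \eqref{eq:b} and compactness.

\begin{assumption}[Contraction certificate]
\label{ass:contraction}
The maps $G_k$ are continuously differentiable. There are an integer $\ell \ge 1$ and constants $0 \le \gamma < 1 \le c$ such that, on $\reg$, every $G_k$ is $c$-Lipschitz and every $G_{k+\ell-1} \circ \dots \circ G_k$ is $\gamma$-Lipschitz in $\norm{\cdot}_P$. There are $L_2, L_B, L_\nu \ge 0$ such that for $z, z' \in \reg$, $d = z' - z$ and $\norm{\nu}_\infty \le \bar{\nu}$,
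\begin{equation}
\begin{aligned}
\norm{G_k(z') - G_k(z) - J_k(z)d}_P &\le L_2 \norm{d}_P^2, \\
\norm{B_k(z')\nu - B_k(z)\nu}_P &\le L_B \sqrt{m}\,\bar{\nu}\,\norm{d}_P, \\
\norm{G_k(z', \nu) - G_k(z') - B_k(z')\nu}_P &\le L_\nu m \sqrt{M}\,\bar{\nu}^2 .
\end{aligned}
\label{eq:remainders}
\end{equation}
The exact loop keeps a margin $\rho_{\errbox} > 0$: for $1 \le k \le K$, the closed $\norm{\cdot}_P$-ball of that radius around $z(k)$ lies in $\reg$.
\end{assumption}

Adding $\abar$ to the right sides of \eqref{eq:remainders} at $\norm{d}_P = s$ gives
\[
A(s) = \abar + L_2 s^2 + L_B \sqrt{m}\,\bar{\nu}\,s + L_\nu m \sqrt{M}\,\bar{\nu}^2 ,
\]
which is written $\abar + \abar_\nu(s) + L_2 s^2$ in~\cite{damera}.

\subsection{Deviation bound}

Put $c_i = \sum_{j=0}^{i-1} c^j$ and, with $\gamma^0 = 1$,
\begin{equation}
\rnew(a) = \frac{c_\ell\,a}{1 - \gamma} + c^{\ell-1} \beta' \sum_{p \ge 0} \gamma^{\lfloor pT/\ell \rfloor} .
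\label{eq:radius}
\end{equation}
The series is at most $\ell/(1 - \gamma)$ for every $T \ge 1$.

\begin{lemma}[Errors weighted by age]
\label{lem:age}
Let $J_1, \dots, J_{k-1}$ be matrices of $\norm{\cdot}_P$-norm at most $c$, whose products $J_{t+\ell-1} \cdots J_t$ have norm at most $\gamma$. If $a \ge 0$ and $\norm{e(t)}_P \le a + \beta' \chi_t$ for $0 \le t < k$, then
\[
\Bigl\lVert \sum_{j=0}^{k-1} J_{k-1} \cdots J_{k-j}\; e(k-1-j) \Bigr\rVert_P \le \rnew(a),
\]
where the product for $j = 0$ is the identity.
\end{lemma}

The Gaussian quantities are those of~\cite{damera}. Starting from $g(0) = 0$ and $\Sigma(0) = 0$, define
\begin{align*}
g(k+1) &= J_k\,g(k) + B_k\,\zeta(k), \\
\Sigma(k+1) &= J_k\,\Sigma(k)\,J_k^{\top} + \sigfl^2 B_k B_k^{\top} .
\end{align*}
With $\xi$ a standard normal vector in $\R^3$, let $\ghat, q \ge 0$ satisfy
\begin{equation}
\Pr\bigl[\max_{k \le K} \norm{g(k)}_P > \ghat\bigr] \le \etag, \quad
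\Pr\bigl[\norm{\xi} > q\bigr] \le \frac{\etapos}{MK} .
\label{eq:quantiles}
\end{equation}
Put $\Sigma_i(k) = C_i \Sigma(k) C_i^{\top}$ and $\rg = q \max_{i,k} \lambda_{\max}(\Sigma_i(k))^{1/2}$. The numbers $\ghat$ and $\rg$, and $\dhat$ below, may depend on the exact loop.

\begin{theorem}[Deviation bound]
\label{thm:tube}
Let Assumptions~\ref{ass:errors} and~\ref{ass:contraction} hold, and let $\dhat \ge 0$ satisfy
\begin{equation}
\ghat + \rnew\bigl(A(\dhat)\bigr) \le \dhat \le \rho_{\errbox} .
\label{eq:closure}
\end{equation}
Put $\eta = \eta_0 + K\etacyc + R\,\etaref + \etag + \etapos$. With probability at least $1 - \eta$, for every $0 \le k \le K$ and every agent $i$,
\begin{gather*}
\zenc(k) \in \reg, \qquad \norm{d(k)}_P \le \dhat, \\
\norm{C_i d(k)} \le \rg + \kappa_P\,\rnew\bigl(A(\dhat)\bigr) .
\end{gather*}
\end{theorem}

Appendix~\ref{app:proofs} contains the proofs. The difference $d(k) - g(k)$ is a sum of the kind in Lemma~\ref{lem:age}, and its terms involve only earlier deviations. If those are at most $\dhat$, the lemma applies with $a = A(\dhat)$, and \eqref{eq:closure} makes the present deviation at most $\dhat$ too.

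\begin{corollary}[Theorem~5.5 of Damera et al.]
\label{cor:original}
Let Assumptions~\ref{ass:errors} and~\ref{ass:contraction} hold with $T \ge \ell$, and put
\[
\rstar(a) = c^{\ell-1} \Bigl( \frac{c_\ell\,a}{1 - \gamma} + \frac{c_\ell\,\beta'}{1 - \gamma^{\lfloor T/\ell \rfloor}} \Bigr) + c_{\ell-1}(a + \beta') .
\]
If $\dhat \in [0, \rho_{\errbox}]$ solves $\dhat = \ghat + \rstar(A(\dhat))$, in particular if it is the smallest such solution, then the conclusions of Theorem~\ref{thm:tube} hold with $\rstar$ in place of $\rnew$ and the same $\eta$.
\end{corollary}

\paragraph{The specification and the delay.} By the triangle inequality, a position tolerance that the exact loop meets with $\rg + \kappa_P \rnew(A(\dhat))$ to spare is met by the encrypted loop on the event of the theorem. This is the form in which the design rule of~\cite[Section~6]{damera} uses the bound. The proof does not depend on the dimension of the joint state. It therefore also covers the delayed loop of~\cite[Proposition~5.7]{damera}, whose state includes the previous feedback, for any fixed sequence of delays under which the hypotheses hold.

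\section{Evaluation}
\label{sec:evaluation}

We compare the two proofs by the steps they need and by the radius they give.

\subsection{The argument}

The induction in~\cite[Appendix~C]{damera} carries four assertions: a bound on $d - g$ at the start of each block, a larger bound on it at every cycle, a bound on $d$, and membership in the region. It unrolls the recursion three times, over part of a block, over a whole block and over the sequence of blocks. It also shows that a block holds at most one refresh and bounds the distance between blocks that hold one.

Our induction carries the bound on $d$ alone, and the recursion is unrolled once. There is no intermediate radius and no distinction between cycles. The parameters $\gamma$, $c$, $\ell$ and $T$ are dealt with in Lemma~\ref{lem:age} and do not enter the induction except through $\rnew$. The expansion of one cycle and the union bound are common to both proofs. The original also derives particular values of $\ghat$ and $q$. Neither statement depends on those values, so we do not count them as a saving; they are recalled in Appendix~\ref{app:constants}.

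\subsection{The radius}

For $\ell = 1$ the radii $\rnew$ and $\rstar$ coincide. This is the case of the sixteen-satellite mission in~\cite{damera}, whose radius we do not improve. For $\ell \ge 2$, passing from the start of a block to its interior costs the original proof a factor $c^{\ell-1}$ and the term $c_{\ell-1}(a + \beta')$. Table~\ref{tab:radii} shows the difference.

\begin{table}[t]
\caption{The two radii for $c = 2$, $\gamma = 1/2$ and $T = 2\ell$.}
\label{tab:radii}
\centering
\begin{tabular}{ccc}
\toprule
$\ell$ & $\rstar(a)$, from~\cite{damera} & $\rnew(a)$ \\
\midrule
1 & $2a + 4\beta'/3$ & $2a + 4\beta'/3$ \\
2 & $13a + 9\beta'$ & $6a + 8\beta'/3$ \\
4 & $247a + 167\beta'$ & $30a + 32\beta'/3$ \\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Sharpness of the lemma]
\label{prop:sharp}
If $\ell$ divides $T$, then $\rnew(a)$ is the least bound in Lemma~\ref{lem:age} that holds for all $k$ and all matrices, inputs and refresh schedules satisfying its hypotheses.
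\end{proposition}

The proposition concerns the linear recursion. It does not say that a given encrypted fleet reaches the edge of its tube.

\section{Conclusion}

Under the error bounds and the contraction certificate of Damera et al., their deviation bound follows from a weighted sum, a union bound and one induction. Indexing errors by age makes the blocks of the original proof unnecessary, and with them go the restriction $T \ge \ell$ and the extra factors in the radius. Whether the smaller radius makes certificates with $\ell \ge 2$ useful in their design rule is a numerical question that we have not examined.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:age}]
Call $j$ the age of the input $e(k-1-j)$. Grouping its $j$ matrix factors $\ell$ at a time bounds their product by
\[
\omega_j = \gamma^{\lfloor j/\ell \rfloor} c^{\,j \bmod \ell}, \qquad \text{and} \quad \sum_{j \ge 0} \omega_j = \frac{c_\ell}{1 - \gamma} .
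\]
Number the refreshes before cycle $k$ by $p = 0, 1, \dots$, latest first. Refresh $p$ has age at least $pT$, hence weight at most $c^{\ell-1} \gamma^{\lfloor pT/\ell \rfloor}$. The triangle inequality now gives the two terms of \eqref{eq:radius}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
\emph{The event.} Given the exact loop, $g(k)$ is linear in the flooding and has the law $\mathcal{N}(0, \Sigma(k))$. Thus $C_i g(k)$ is distributed as $\Sigma_i(k)^{1/2} \xi$, and its norm exceeds $\rg$ with probability at most $\etapos/(MK)$. Remove from $\Omega_0$ these $MK$ events, for $1 \le k \le K$, and the event $\max_k \norm{g(k)}_P > \ghat$. For each $k < K$, remove also the event that $\zenc(k) \in \reg$ but $\norm{\alpha(k)}_P > \abar$ or $\epsilon(k) \notin \refbox$. By Assumption~\ref{ass:errors}, averaged over the past, this last removal costs at most $\etacyc + \chi_k \etaref$. What remains has probability at least $1 - \eta$. Fix an outcome in it.

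\emph{The induction.} Define $e(t) = d(t+1) - J_t d(t) - B_t \zeta(t)$. Since $d(0) = g(0) = 0$, subtracting the recursion for $g$ and unrolling gives
\begin{equation}
d(k) - g(k) = \sum_{j=0}^{k-1} J_{k-1} \cdots J_{k-j}\; e(k-1-j) .
\label{eq:voc}
\end{equation}
The points $z(t)$ with $t \ge 1$ are interior to $\reg$, and at an interior point a Lipschitz constant bounds the derivative. With the chain rule, this shows that the matrices in \eqref{eq:voc} satisfy the hypothesis of Lemma~\ref{lem:age}.

Let $0 \le k \le K$ and suppose $\norm{d(t)}_P \le \dhat$ for all $t < k$. For such $t$ we have $\zenc(t) \in \reg$, by the margin or, at $t = 0$, by the initial condition. Hence $\norm{\alpha(t)}_P \le \abar$ and $\norm{b(t)}_P \le \beta' \chi_t$. By \eqref{eq:cycle}, $e(t)$ is $\alpha(t) + b(t)$ plus the three vectors on the left of \eqref{eq:remainders} for cycle $t$, taken at $(z, z', \nu) = (z(t), \zenc(t), \zeta(t))$. Therefore $\norm{e(t)}_P \le A(\dhat) + \beta' \chi_t$, and Lemma~\ref{lem:age} gives
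\begin{equation}
\norm{d(k) - g(k)}_P \le \rnew\bigl(A(\dhat)\bigr) .
\label{eq:rest}
\end{equation}
Since $\norm{g(k)}_P \le \ghat$, \eqref{eq:closure} yields $\norm{d(k)}_P \le \dhat$, which completes the induction. So $\zenc(k) \in \reg$ and \eqref{eq:rest} hold for all $k \le K$, and
\[
\norm{C_i d(k)} \le \norm{C_i g(k)} + \kappa_P \norm{d(k) - g(k)}_P
\]
is at most $\rg + \kappa_P \rnew(A(\dhat))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $\lfloor pT/\ell \rfloor \ge p \lfloor T/\ell \rfloor$, the series in \eqref{eq:radius} is at most $1/(1 - \gamma^{\lfloor T/\ell \rfloor})$. As $c^{\ell-1} \ge 1$ and $c_\ell \ge 1$, it follows that $\rnew \le \rstar$. Thus $\dhat$ satisfies \eqref{eq:closure}, and the conclusions of Theorem~\ref{thm:tube} imply those claimed.
\end{proof}

This completes the proof of the original theorem. Nothing below is used in it.

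\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $k$. Take $J_t = \gamma c^{1-\ell} I$ when $t \equiv k \pmod{\ell}$ and $J_t = cI$ otherwise. Any $\ell$ consecutive factors multiply to $\gamma I$, and $J_{k-1} \cdots J_{k-j} = \omega_j I$. Place refreshes at the ages $\ell - 1 + pT < k$, whose weights are $c^{\ell-1} \gamma^{pT/\ell}$. Let $e(t)$ be $a + \beta' \chi_t$ times a fixed vector of $\norm{\cdot}_P$-norm one. The sum in the lemma then has norm
\[
a \sum_{j < k} \omega_j + c^{\ell-1} \beta' \sum_{p \,:\, \ell - 1 + pT < k} \gamma^{pT/\ell},
\]
which tends to $\rnew(a)$ as $k \to \infty$.
\end{proof}

\section{The Constants}
\label{app:constants}

\paragraph{The Gaussian quantiles.} The values used in~\cite{damera} satisfy \eqref{eq:quantiles}. The derivative of $-(s + 1/s)e^{-s^2/2}$ is $(s^2 + s^{-2})e^{-s^2/2}$, so for $q > 0$
\begin{align*}
\Pr[\norm{\xi} > q] &= \sqrt{2/\pi} \int_q^\infty s^2 e^{-s^2/2}\,ds \\
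&\le \sqrt{2/\pi}\,(q + 1/q)\,e^{-q^2/2},
\end{align*}
and it suffices to make the right side $\etapos/(MK)$. For $\ghat$, suppose $\norm{z}_P^2 = z^{\top} P z$. Laurent and Massart~\cite[Lemma~1]{laurent} prove that for independent standard normal $\xi_j$, weights $\lambda_j \ge 0$ and $t > 0$, the sum $\sum_j \lambda_j \xi_j^2$ exceeds
\[
\norm{\lambda}_1 + 2\norm{\lambda}_2 \sqrt{t} + 2\norm{\lambda}_\infty t
\]
with probability at most $e^{-t}$. Take for $\lambda$ the eigenvalues of the matrix $P^{1/2} \Sigma(k) P^{1/2}$, and $t = \ln(K/\etag)$. By a union bound, the largest of these thresholds over $1 \le k \le K$ serves as $\ghat^2$.

\paragraph{The refresh displacement.} The formula of~\cite[Lemma~C.3]{damera} is written for a step whose state Jacobian is $H_0 + H_1(x)$, with $H_1$ linear and no dependence on the command. Heun's step for the satellite model has this form. The norm there is $\norm{z}_P^2 = \sum_i \norm{z_i}_{P_a}^2$, and the boxes are products $\errbox = \errbox_1^M$ and $\refbox = \refbox_1^M$. The half-widths of $\refbox_1$ form the vector $\beta S$, where $S$ lists the encoding scales.

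In this setting write $\abs{H}$ for the norm of the map $y \mapsto (0, WHy)$ from $\norm{\cdot}$ to $\norm{\cdot}_{P_a}$. The step is quadratic in the state, so the bracket in \eqref{eq:b} equals the Jacobian at the midpoint applied to $\epsilon_i$,
\[
\bigl[H_0 + H_1(r_i) + H_1(\xhat_i - r_i + \epsilon_i/2)\bigr]\epsilon_i .
\]
The triangle inequality and the sum over agents show that we may take
\begin{equation}
\begin{aligned}
\beta' = \sqrt{M} \Bigl[ &\max_{\epsilon \in \refbox_1} \norm{(0, WH_0\epsilon)}_{P_a} \\
&+ \norm{\beta S} \max_{i,k} \abs{H_1(r_i(k))} \\
&+ \norm{\beta S} \max_{y \in \errbox_1 + \refbox_1/2} \abs{H_1(y)} \Bigr] .
\end{aligned}
\label{eq:betaprime}
\end{equation}
By convexity the maxima over boxes are attained at vertices.

The first-order formula of~\cite{damera} is \eqref{eq:betaprime} with $\errbox_1$ in place of $\errbox_1 + \refbox_1/2$. In the mission of that paper $\beta \le 3.43 \times 10^{-8}$, the scales are 1~km and 1~m/s, and $\errbox_1$ is centred at zero with half-widths 360~m and 1~m/s. Hence $\errbox_1 + \refbox_1/2 \subset (1 + 5 \times 10^{-8})\,\errbox_1$, and the two values differ by less than one part in $10^7$.

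In general the enlargement cannot be dropped. Take one agent with $h = 1$ and, on each of three uncoupled axes, the field
\[
\dot{\theta} = \psi, \qquad \dot{\psi} = -2\theta - 2\psi + \mu\theta^2 + u .
\]
At $u = 0$ Heun's step is $(\theta, \psi) \mapsto \frac{\mu}{2}(\theta^2,\, 2\theta\psi + \psi^2)$, so $H_0 = 0$. Let the initial state, references, gains, disturbances, noise, flooding and arithmetic errors be zero. Use the Euclidean norm, give $\errbox_1$ the half-width $\mu^2$ and $\refbox_1$ the half-width $1$, and put $\rho_{\errbox} = \mu^2/2$. For small $\mu > 0$ the certificate holds with $\ell = c = 1$, $\gamma = O(\mu^3)$ and $L_2 = O(\mu)$. The first-order formula has the value $O(\mu^3)$, and with it the equation of Corollary~\ref{cor:original} has a solution $\dhat = O(\mu^3)$ below $\rho_{\errbox}$. Yet a first refresh with the error $(1, 0)$ on one axis moves the next estimate on that axis to $(\mu/2, 0)$, outside the region. The theorem, in the original form as in ours, therefore needs $\beta'$ to bound the whole displacement.

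\end{document}
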